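# Removing the Closure from Robust KKT Conditions: Generic Objectives and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the Abadie constraint qualification, the KKT condition of a robust problem with locally Lipschitz, tangentially convex data contains a closure, and multipliers need not exist. We prove that the closure can be removed for almost every linear perturbation of the objective, provided that the constraints are Borel and their tangential subgradients are proximal. The latter condition holds for $C^{1,1}$ and weakly convex constraints. Strictly complementary multipliers then exist at every local minimizer satisfying the qualification, and at every such stationary point if the subgradients of the objective are proximal too. The smoothness threshold is exact: in three or more variables, every concave modulus of continuity of the constraint gradients that is worse than Lipschitz allows failure on an open set of perturbations. The main tool is a Fubini-type theorem for the affine hulls of the proximal subdifferentials of an arbitrary lower semicontinuous function on $\mathbb R^n$. It also gives generic nondegeneracy of the proximal critical points of every such function.

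**Keywords** Robust optimization · Abadie constraint qualification · Tangential subdifferential · Strict complementarity · Hausdorff measure

**Mathematics Subject Classification** 90C34 · 90C46 · 49J52 · 28A75

## 1 Introduction

In robust optimization a decision must be feasible for every value of an uncertain parameter. Lagrange multipliers single out finitely many scenarios that account for the stationarity of a solution. Since there are infinitely many constraints, the existence of multipliers is a more delicate matter than in nonlinear programming.

Mashkoorzadeh, Movahedian and Nobakhtian [16] studied this question for tangentially convex data, without convexity of the uncertainty sets or concavity in the parameters. Under the Abadie constraint qualification (ACQ), the weakest in their hierarchy, their Karush–Kuhn–Tucker (KKT) condition reads
$$0\in\partial_Tf(x)+\operatorname{cl}C(x),$$
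where $C(x)$ is the cone generated by the subgradients of the active scenarios. Their Example 4 shows that the closure may be needed, in which case there are no multipliers. The usual remedies are a qualification of Mangasarian–Fromovitz type or an added closedness hypothesis (see, e.g., [16,17,24]).

We ask whether such additions are needed for a typical objective. The constraints stay fixed, and $f$ is replaced by $f-\langle c,\cdot\rangle$.

Generic optimality conditions go back to Spingarn and Rockafellar [23]. Sard-type theorems give a strong qualification after the constraints have been perturbed, under structural assumptions on the index set or the data [1,2]. Generic strict complementarity is known for convex conic programs [19], for convex and lower-$C^2$ functions [5], and for semialgebraic functions [4]. A robust feasible set need have none of these structures, even when its data are $C^\infty$.

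Our results are the following. Throughout, the data are Borel, and they are locally Lipschitz and tangentially convex in the decision variable.

- Suppose that the tangential subgradients of the constraints are proximal. Then for almost every $c$, the condition with closure implies the exact, strictly complementary KKT condition at all local minimizers. If the subgradients of $f$ are also proximal, the implication holds at all feasible points (Theorem 2). Under these hypotheses (ACQ) alone therefore produces multipliers (Theorem 3). No compactness, continuity or uniformity in the uncertain parameter is required.
- For constraints of class $C^{1,\omega}$ with a concave modulus $\omega$, the generic existence of multipliers at minimizers under (ACQ) is guaranteed if and only if $n\le2$ or $\omega(t)=O(t)$. Otherwise it can fail for an open set of linear objectives (Theorem 4 and Corollary 2).

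For each fixed $x$, the exceptional vectors $c$ lie in the relative boundary of a convex set. The difficulty is that $x$ ranges over an uncountable set. Fubini's theorem does not apply: Larman [14] constructed disjoint segments in $\mathbb R^3$ whose endpoints have positive volume. For the faces of a convex body or function this pathology is excluded by Larman [13] and by the disintegration theorem of Caravenna and Daneri [3]. Those results concern points of the faces themselves, whereas the vectors added by our closure need not be proximal subgradients at all (Example 1).

Theorem 1 deals with the entire *affine hulls* of the proximal subdifferentials of any lower semicontinuous function. It says that if a null subset is chosen measurably in each affine hull, then the union of these subsets is null. In particular, generic nondegeneracy of proximal critical points needs neither the convexity-type hypotheses of [5] nor the semialgebraicity of [4] (Corollary 1).

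Section 2 fixes the notation, and Sect. 3 proves the theorem on affine hulls. The constraint qualifications are discussed in Sect. 4. Section 5 contains the optimality conditions and their sharpness, and Sect. 6 treats several objectives.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $|Y|$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure. Thus $\mathcal H^0$ counts points. Closure, relative interior and affine hull are denoted by $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{aff}$, and $\delta_S$ is the indicator function of $S$. For $E\subseteq\mathbb R^n\times\mathbb R^n$ we put $E_x:=\{\xi\mid(x,\xi)\in E\}$. Standard facts of convex analysis are taken from [22].

**Definition 1** ([21]) A function $h:\mathbb R^n\to\mathbb R$ is *tangentially convex* if at every $x$ the directional derivative $h'(x;\cdot)$ exists and is finite and convex. It is then the support function of the nonempty compact convex set
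$$\partial_Th(x):=\{\xi\mid\langle\xi,d\rangle\le h'(x;d)\ \ \forall d\in\mathbb R^n\}.$$

Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The *proximal subdifferential* $\partial_PF(x)$ is empty if $F(x)=+\infty$. Otherwise it consists of the vectors $\xi$ for which there is $N\in\mathbb N$ with
$$F(y)\ge F(x)+\langle\xi,y-x\rangle-N\|y-x\|^2\quad\text{whenever }\|y-x\|<1/N.\tag{1}$$
This set is convex, and $\partial_PF_1(x)+\partial_PF_2(x)\subseteq\partial_P(F_1+F_2)(x)$. If $F$ is lower semicontinuous (l.s.c.), the pairs $(x,\xi)$ satisfying (1) and $\|x\|,\|\xi\|,F(x)\le N$ form a compact set. Hence the graph of $\partial_PF$ is $\sigma$-compact.

**Definition 2** A tangentially convex function $h$ has *property* (P) if $\partial_Th(x)\subseteq\partial_Ph(x)$ for every $x$.

Convex, weakly convex, locally $C^{1,1}$ and twice differentiable functions have property (P). It is preserved by finite sums and finite maxima.

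We use two facts from [12]. Analytic sets are stable under countable unions, countable intersections, Borel preimages and projections. They are also universally measurable, that is, measurable for the completion of every finite Borel measure.

**Lemma 1** *Let $P,D:\mathbb R^n\rightrightarrows\mathbb R^n$ have analytic graphs, and let $D$ have convex values. Then $P+D$ and $P+\operatorname{cl}D$ have analytic graphs, and $P+\operatorname{ri}D$ has a universally measurable graph.*

*Proof* The graph of $\operatorname{cl}D$ is
$$\bigcap_{l\in\mathbb N}\{(x,p)\mid\exists p'\in D(x),\ \|p-p'\|<1/l\},$$
and sums are obtained by projection. This proves the first assertion.

The condition $\dim D(x)\ge k$ is analytic, so the condition $\dim D(x)=k$ defines a difference of analytic sets. When $\dim D(x)=k$, the set $P(x)+\operatorname{ri}D(x)$ consists of the vectors $p+\sum_{i=0}^k\lambda_ip_i$, where $p\in P(x)$, the points $p_i\in D(x)$ are affinely independent, $\lambda_i>0$ and $\sum\lambda_i=1$. This is again an analytic condition. □

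## 3 Affine hulls of subdifferentials

We begin with a convex function $w:\mathbb R^n\to\mathbb R$ whose gradient is 1-Lipschitz. It satisfies the standard inequalities
$$\tfrac12\|\nabla w(\zeta+u)-\nabla w(\zeta)\|^2\le w(\zeta+u)-w(\zeta)-\langle\nabla w(\zeta),u\rangle\le\tfrac12\|u\|^2.\tag{2}$$
For $0<\varepsilon<1$ define
$$Q_\zeta(u):=w(\zeta+u)+w(\zeta-u)-2w(\zeta),\qquad M(\zeta):=\{u\in\mathbb B\mid Q_\zeta(u)\le\varepsilon^2\}.$$
The sets $M(\zeta)$ are compact, convex and symmetric. They are versions of Macbeath's regions [15], and the idea of covering with such regions is due to Ewald, Larman and Rogers [6].

**Lemma 2** *The following assertions hold.*

(i) $\varepsilon\mathbb B\subseteq M(\zeta)$.

(ii) *If $u\in M(\zeta)$, then $\|\nabla w(\zeta+u)-\nabla w(\zeta)\|\le2\varepsilon$.*

(iii) *If $\zeta+\frac17M(\zeta)$ meets $\zeta'+\frac17M(\zeta')$, then $M(\zeta')\subseteq6M(\zeta)$ and $\zeta'\in\zeta+M(\zeta)$.*

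*Proof* Let $h(u)\ge0$ be the middle term of (2). Since $Q_\zeta(u)=h(u)+h(-u)$, assertions (i) and (ii) follow from (2).

For (iii), let $a\in\frac12M(\zeta)$. If $u\in M(\zeta)$, then $h(a\pm u/2)\le\frac12h(2a)+\frac12h(\pm u)$, so $Q_{\zeta+a}(u/2)\le\frac32\varepsilon^2$. By convexity, $u/3\in M(\zeta+a)$.

If instead $u\in M(\zeta+a)$, write $\pm\frac23u=\frac23(a\pm u)+\frac13(-2a)$. Using $2h(a)\le h(2a)$, we get
$$Q_\zeta(\tfrac23u)\le\tfrac23\big(Q_{\zeta+a}(u)+2h(a)+h(-2a)\big)\le\tfrac43\varepsilon^2,$$
so $u/2\in M(\zeta)$. We have shown that
$$M(\zeta)\subseteq3M(\zeta+a),\qquad M(\zeta+a)\subseteq2M(\zeta).$$
If $z$ is a common point of the two sets in (iii), it follows that $M(\zeta')\subseteq3M(z)\subseteq6M(\zeta)$. Consequently $\zeta'-\zeta\in\frac17M(\zeta)+\frac67M(\zeta)=M(\zeta)$. □

Fix $k\in\{0,\dots,n\}$ and $N\in\mathbb N$. Let $\mathcal P$ be the set of pairs $(\zeta,L)$ such that $\|\zeta\|\le N$, $L$ is a $k$-dimensional subspace, and $\nabla w$ is constant on $\zeta+(L\cap N^{-1}\mathbb B)$. Enlarging these discs gives the compact set
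$$\mathcal A(w,k,N):=\{(\nabla w(\zeta),\zeta+u)\mid(\zeta,L)\in\mathcal P,\ u\in L,\ \|u\|\le N\}.$$
The next estimate is the core of the paper.

**Proposition 1** *Let $K\subseteq\mathcal A(w,k,N)$ be compact and $\eta>0$. Suppose that each section $K_x$ can be covered by finitely many open balls whose radii satisfy $\sum_lr_l^k\le\eta$. Then $\mathcal H^n(K)\le C\eta$, where $C$ depends only on $n$ and $N$.*

*Proof* Below, $C$ denotes various constants depending only on $n$ and $N$.

*Step 1: choice of $\varepsilon$.* Since $K$ is compact, the balls chosen for $K_{\bar x}$ also cover $K_x$ for all $x$ in a neighbourhood of $\bar x$. Finitely many such neighbourhoods cover the compact set $\nabla w(N\mathbb B)$. Hence, for all sufficiently small $\varepsilon$ and every $x'\in\nabla w(N\mathbb B)$, the set
$$\bigcup\{K_x\mid\|x-x'\|\le2\varepsilon\}$$
is covered by balls whose radii satisfy $r_l\ge\varepsilon$ and $\sum_lr_l^k\le\eta$. Fix such an $\varepsilon$.

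*Step 2: a covering.* Choose a maximal family $(\zeta_i,L_i)\in\mathcal P$ for which the sets $\zeta_i+\frac17M_i$ are pairwise disjoint, where $M_i:=M(\zeta_i)$. These sets lie in $(N+1)\mathbb B$. The family is therefore finite by Lemma 2(i), and
$$\sum_i|M_i|\le C.\tag{3}$$
Put $x_i:=\nabla w(\zeta_i)$.

Let $(\zeta,L)\in\mathcal P$. Since $w$ is affine on the corresponding disc, $L\cap N^{-1}\mathbb B\subseteq M(\zeta)$. By maximality and Lemma 2, there is $i$ with
$$\zeta\in\zeta_i+M_i,\qquad L\cap N\mathbb B\subseteq6N^2M_i,\qquad\|\nabla w(\zeta)-x_i\|\le2\varepsilon.$$
Therefore
$$K\subseteq\bigcup_i(x_i+2\varepsilon\mathbb B)\times Y_i,\qquad Y_i:=(\zeta_i+7N^2M_i)\cap\bigcup_{\|x-x_i\|\le2\varepsilon}K_x.\tag{4}$$

*Step 3: the size of $Y_i$.* The convex set $T_i:=8N^2M_i$ contains $L_i\cap\mathbb B$. For every slice $\Sigma=T_i\cap(t+L_i^\perp)$ we thus have $\Sigma+(L_i\cap\mathbb B)\subseteq2T_i$, and hence
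$$\mathcal H^{n-k}(\Sigma)\,\mathcal H^k(L_i\cap\mathbb B)\le2^n|T_i|.$$
Integrating over $t\in L_i$ shows that a ball of radius $2r$ meets $\zeta_i+T_i$ in a set of volume at most $2^n(2r)^k|T_i|$.

By Lemma 2(i), $Y_i+\varepsilon\mathbb B\subseteq\zeta_i+T_i$. By Step 1, this set is also covered by balls of radii $2r_l$ with $\sum_l r_l^k\le\eta$. Thus
$$|Y_i+\varepsilon\mathbb B|\le C\eta|M_i|.$$
Taking a maximal $2\varepsilon$-separated subset of $Y_i$, we cover $Y_i$ by at most $C\eta|M_i|\varepsilon^{-n}$ balls of radius $2\varepsilon$.

By (3) and (4), $K$ is covered by at most $C\eta\varepsilon^{-n}$ sets of diameter at most $6\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. □

We now pass to arbitrary l.s.c. functions.

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be l.s.c. Whenever $\partial_PF(x)\ne\emptyset$, put $A(x):=\operatorname{aff}\partial_PF(x)$ and $k(x):=\dim A(x)$. Let $\mathcal A$ be the set of all pairs $(x,\xi)$ with $\xi\in A(x)$. Then:*

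(i) *$\mathcal A$ is covered by countably many compact sets of finite $\mathcal H^n$ measure.*

(ii) *If $E\subseteq\mathcal A$ is universally measurable and $\mathcal H^{k(x)}(E_x)=0$ for all such $x$, then $\mathcal H^n(E)=0$. In particular, $\bigcup_xE_x$ has Lebesgue measure zero.*

*Proof* Let $B$ be a closed ball with rational centre and radius that meets $\operatorname{dom}F$, and let $\rho\in\mathbb N$. The closed convex hull $\varphi$ of $F+\frac\rho2\|\cdot\|^2+\delta_B$ is proper, because $F$ is bounded below on $B$. The conjugate
$$w_{B,\rho}:=(\varphi+\tfrac12\|\cdot\|^2)^*$$
is finite and convex, and its gradient $(I+\partial\varphi)^{-1}$ is 1-Lipschitz. Define the linear isomorphism $\Lambda_\rho(x,\xi):=(x,\xi+(\rho+1)x)$ and the compact sets
$$Y(B,\rho,k,N):=\Lambda_\rho^{-1}\mathcal A(w_{B,\rho},k,N).$$
There are countably many of them. Each has finite $\mathcal H^n$ measure, by Proposition 1 with one ball of radius $3N$ for every section.

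Let $k(x)=k$, and choose affinely independent $\xi_0,\dots,\xi_k\in\partial_PF(x)$. For suitable $B\ni x$ and $\rho$,
$$F(y)\ge F(x)+\langle\xi_i,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad(y\in B,\ i=0,\dots,k).$$
Thus $F+\frac\rho2\|\cdot\|^2+\delta_B$ has an affine minorant of slope $\xi_i+\rho x$ touching it at $x$. It follows that $\xi_i+\rho x\in\partial\varphi(x)$. Hence $\nabla w_{B,\rho}$ equals $x$ on the simplex with vertices $\xi_i+(\rho+1)x$.

Take $\zeta$ to be the barycentre of this simplex and $L$ its direction space. We see that for every $\xi\in A(x)$,
$$(x,\xi)\in Y(B,\rho,k(x),N)\quad\text{for all large }N.\tag{5}$$
This proves (i).

The graph of $\partial_PF$ is $\sigma$-compact, and therefore so is $\{x\mid k(x)\ge k\}$. Consequently the sets
$$E':=E\cap Y(B,\rho,k,N)\cap\{(x,\xi)\mid k(x)=k\}$$
are universally measurable. By (5) they cover $E$.

Suppose that $\mathcal H^n(E')>0$ for one of them. The restriction of $\mathcal H^n$ to $Y(B,\rho,k,N)$ is a finite Borel measure, so $E'$ contains a compact set $K$ of positive measure. The sections of $\Lambda_\rho K$ are compact and $\mathcal H^k$-null. Proposition 1 then applies with every $\eta>0$ and gives $\mathcal H^n(\Lambda_\rho K)=0$, a contradiction. Hence $\mathcal H^n(E)=0$. Finally, $\bigcup_xE_x$ is a Lipschitz image of $E$. □

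**Corollary 1** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be l.s.c. For almost every $c\in\mathbb R^n$, there are at most countably many $x$ with $c\in\operatorname{cl}\partial_PF(x)$, and each of them satisfies $c\in\operatorname{ri}\partial_PF(x)$.*

*Proof* The relative boundary of a $k$-dimensional convex set is $\mathcal H^k$-null. So Lemma 1 and Theorem 1(ii) apply to $E_x=\operatorname{cl}\partial_PF(x)\setminus\operatorname{ri}\partial_PF(x)$. Countability follows from Theorem 1(i), since a Lipschitz map from a set of finite $\mathcal H^n$ measure into $\mathbb R^n$ has finite fibres over almost every point [8, 2.10.25]. □

**Remark 1** If $F$ is convex, the sets $\partial_PF(x)$ are the projected exposed faces of the graph of $F^*$. In that case, the last assertion of Theorem 1(ii) for relative boundaries is Larman's theorem [13] in the form used in [5]. For general $E_x\subseteq\partial_PF(x)$, it corresponds to the absolute continuity proved in [3]. Part (i) has a precedent in the estimates for gradients of differences of convex functions in [9,20], which also rest on the method of [6].

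## 4 Constraint qualifications

For $c\in\mathbb R^n$ consider the robust problem
$$\min\ f(x)-\langle c,x\rangle\quad\text{s.t.}\quad g_j(x,v)\le0,\ \ \forall v\in V_j,\ \ j=1,\dots,m,\tag{$RP_c$}$$
with feasible set $S$. We use the following hypotheses.

- $(H_1)$ Each $V_j\subseteq\mathbb R^{q_j}$ is a Borel set, and each $g_j:\mathbb R^n\times V_j\to\mathbb R$ is a Borel function.
- $(H_2)$ The functions $f$ and $g_j(\cdot,v)$ are locally Lipschitz and tangentially convex.
- $(H_3)$ Each $g_j(\cdot,v)$ has property (P).

The constants in $(H_2)$ and $(H_3)$ may depend on $v$ arbitrarily. Hypotheses $(H_1)$ and $(H_2)$ are assumed from now on, so $S$ is closed.

For $x\in S$, let $V_j(x):=\{v\in V_j\mid g_j(x,v)=0\}$. Let $C(x)$ be the convex cone generated by $0$ and the sets $\partial_T^xg_j(x,v)$, where $v\in V_j(x)$ and $j=1,\dots,m$. Off $S$ we put $C(x):=\emptyset$.

Directional derivatives are limits of Borel difference quotients, and membership in a tangential subdifferential can be tested on rational directions. Hence $\partial_Tf$ and $\partial_T^xg_j$ have Borel graphs, and $C$ has an analytic graph.

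Let $T(x;S)$ be the contingent cone, and define the linearized cone
$$G'(x):=\{d\mid g'_{jx}(x,v;d)\le0\ \ \forall v\in V_j(x),\ j=1,\dots,m\}.$$
It is the polar of $C(x)$, and $(H_2)$ gives $T(x;S)\subseteq G'(x)$. We say that

- the Abadie constraint qualification (ACQ) holds at $x$ if $G'(x)\subseteq T(x;S)$;
- the Zangwill constraint qualification (ZCQ) holds at $x$ if $G'(x)$ lies in the closure of the set of directions $d$ with $x+td\in S$ for all small $t>0$.

Clearly (ZCQ) implies (ACQ).

**Remark 2** In [16] the cone $G'(x)$ is defined through the derivatives of $\psi_j=\max_vg_j(\cdot,v)$. The two definitions agree whenever Danskin's formula holds, for example when $V_j$ is compact and $g_j$, $\nabla_xg_j$ are jointly continuous. This covers the numbered examples and Theorem 4 below.

We avoid that formula because it can fail under the hypotheses of [16, Theorem 1]. Indeed, let $g(x,v)=x^2v/(x^2+v^2)$ on $\mathbb R\times[0,1]$, with $g(0,0)=0$. Then $\psi(x)=|x|/2$ near $0$, although $\nabla_xg(0,v)=0$ for every $v$. See [18] for related examples.

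A point $x\in S$ is *robust B-stationary* for $(RP_c)$ if $f'(x;d)\ge\langle c,d\rangle$ for all $d\in T(x;S)$. By $(H_2)$, every local minimizer is robust B-stationary. We distinguish the closed and the exact KKT conditions:
$$c\in\partial_Tf(x)+\operatorname{cl}C(x),\tag{6}$$
$$c\in\partial_Tf(x)+C(x).\tag{7}$$
By Carathéodory's theorem, (7) is a multiplier rule involving at most $n$ active scenarios. The following is the counterpart of [16, Theorem 3(iii)].

**Proposition 2** *Condition (6) implies that $x$ is robust B-stationary. The converse holds under (ACQ) at $x$.*

*Proof* The first assertion follows from $T(x;S)\subseteq G'(x)$. If (6) fails, separate $c$ strictly from the closed convex set $\partial_Tf(x)+\operatorname{cl}C(x)$. This gives $d\in G'(x)$ with $\langle c,d\rangle>f'(x;d)$. Under (ACQ), $d\in T(x;S)$, so $x$ is not robust B-stationary. □

Our first example shows how far apart (6) and (7) can be for smooth data.

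**Example 1** Let $\theta:\mathbb R\to[0,\frac12]$ be continuous. Choose a nonnegative $\chi\in C^\infty(\mathbb R^2)$ such that $\chi(t,v)>0$ exactly when $v>\theta(t)$. In $\mathbb R^3$ consider the constraints
$$x_2\le0,\qquad\chi(x_3,v)(x_1+vx_2)\le0\quad\forall v\in[0,1].$$
Then $S=\{x\mid x_2\le0,\ x_1+\theta(x_3)x_2\le0\}$.

At $x=(0,0,t)$, the cone $C(x)$ is generated by $(0,1,0)$ and the vectors $(1,v,0)$ with $\theta(t)<v\le1$. Hence
$$(1,\theta(t),0)\in\operatorname{cl}C(x)\setminus C(x).$$
Every interior direction of $G'(x)$ is feasible, by continuity of $\theta$. So (ZCQ) holds at $x$.

Take $f(x)=x_3^2/2$. For $c=(a,a\theta(t),t)$ with $a>0$, the point $x$ satisfies (6) but not (7). If the graph of $\theta$ has Hausdorff dimension 2, these vectors $c$ form a set of dimension 3. Such a $\theta$ is obtained by joining rescaled graphs whose dimensions tend to 2 (see [7, Chap. 11]).

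Moreover, testing at the feasible points $(\theta(t+\tau)|\tau|,-|\tau|,t+\tau)$ shows that $c\in\partial_P(f+\delta_S)(x)$ only if $\theta(t+\tau)-\theta(t)\le N|\tau|$ for some $N$ and all $|\tau|<1/N$. For fixed $N$, the restriction of $\theta$ to the set of such $t$ is locally Lipschitz. So outside a set of dimension at most 2, these vectors $c$ are not proximal subgradients at the corresponding points.

## 5 Optimality conditions for the robust problem

The first main result of this section needs no constraint qualification.

**Theorem 2** *Assume $(H_1)$–$(H_3)$ and put $F:=f+\delta_S$. There is a set $\mathcal N\subseteq\mathbb R^n\times\mathbb R^n$ with $\mathcal H^n(\mathcal N)=0$ such that the following hold whenever $x\in S$, $(x,c)\notin\mathcal N$ and (6) is satisfied.*

(i) *If $c\in\partial_PF(x)$, in particular if $x$ is a local minimizer of $(RP_c)$, then*
$$c\in\partial_Tf(x)+\operatorname{ri}C(x).\tag{8}$$

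(ii) *If $f$ has property (P), then*
$$c\in\operatorname{ri}\partial_Tf(x)+\operatorname{ri}C(x).\tag{9}$$

*Consequently, for almost every $c$, both implications hold at all $x\in S$ satisfying (6).*

*Proof* Let $v\in V_j(x)$ and $\xi\in\partial_T^xg_j(x,v)$. By $(H_3)$ there is $N$ such that, for $y\in S$ near $x$,
$$0\ge g_j(y,v)\ge\langle\xi,y-x\rangle-N\|y-x\|^2.$$
Therefore
$$C(x)\subseteq\partial_P\delta_S(x).\tag{10}$$
We apply Theorem 1 to the l.s.c. function $F$.

(i) Define $E$ by its sections
$$E_x:=\big[\partial_PF(x)\cap(\partial_Tf(x)+\operatorname{cl}C(x))\big]\setminus\big(\partial_Tf(x)+\operatorname{ri}C(x)\big).$$
Then $E\subseteq\mathcal A$, and $E$ is universally measurable by Lemma 1.

Suppose that $E_x\neq\emptyset$. Then $C(x)\ne\{0\}$, and we may choose a nonzero $p\in\operatorname{ri}C(x)$. Since $F+\delta_S=F$, (10) gives $\partial_PF(x)+p\subseteq\partial_PF(x)$. Thus $p$ is parallel to $A(x)$.

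For $t>0$ we have $\operatorname{cl}C(x)+tp\subseteq\operatorname{ri}C(x)$. Hence $E_x$ meets each line parallel to $p$ in at most one point. Fubini's theorem in $A(x)$ gives $\mathcal H^{k(x)}(E_x)=0$, and Theorem 1 gives $\mathcal H^n(E)=0$.

(ii) Put $D(x):=\partial_Tf(x)+C(x)$. By (P) and (10), $D(x)$ is a convex subset of $\partial_PF(x)$. Its closure and its relative interior are the right-hand sides of (6) and (9), respectively. The set
$$\tilde E_x:=\operatorname{cl}D(x)\setminus\operatorname{ri}D(x)$$
is an $\mathcal H^{k(x)}$-null subset of $A(x)$. Lemma 1 and Theorem 1 give $\mathcal H^n(\tilde E)=0$.

Take $\mathcal N:=E\cup\tilde E$ if $f$ has property (P), and $\mathcal N:=E$ otherwise. The projection of $\mathcal N$ onto the second factor has Lebesgue measure zero. □

Condition (8) is a strict complementarity statement. If $p\in\operatorname{ri}C(x)$ and $\xi_1,\dots,\xi_s\in C(x)$, then $p-t\sum\xi_l\in C(x)$ for small $t>0$. So any prescribed finite set of active scenarios can be given positive multipliers.

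**Theorem 3** *Assume $(H_1)$–$(H_3)$. For almost every $c\in\mathbb R^n$, the following assertions hold at every feasible point $x$ satisfying (ACQ).*

(i) *If $x$ is a local minimizer of $(RP_c)$, then the exact KKT condition (7) holds, and so does (8).*

(ii) *If $f$ has property (P), then robust B-stationarity of $x$, condition (7) and condition (9) are equivalent.*

*Proof* By Proposition 2, robust B-stationarity of $x$ is equivalent to (6). Now apply Theorem 2 and the implications (9) ⇒ (8) ⇒ (7) ⇒ (6). □

**Remark 3** Since $\mathcal N$ is null in the product space, nonlinear perturbations are covered as well. Let $h(x,z)$ be of class $C^2$, with $z$ in an open subset of a Euclidean space, and let $\nabla_z\nabla_xh$ have rank $n$ everywhere. We may enlarge $\mathcal N$ to a Borel null set.

Locally we can split $z=(z',z'')$, with $z'\in\mathbb R^n$, so that $(x,z)\mapsto(x,\nabla_xh(x,z),z'')$ is a diffeomorphism. In such a neighbourhood, the parameters $z$ with $(x,\nabla_xh(x,z))\in\mathcal N$ for some $x$ form an analytic set. Its section at each $z''$ is a locally Lipschitz image of a subset of $\mathcal N$, and hence is null. Thus Theorem 3 holds for the objective $f-h(\cdot,z)$ and almost every $z$, with $c$ replaced by $\nabla_xh(x,z)$.

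We next examine the role of $(H_3)$. In the plane it is not needed for the existence of multipliers.

**Proposition 3** *Let $n\le2$ and assume $(H_1)$ and $(H_2)$. For almost every $c$, (6) implies (7) at all $x\in S$.*

*Proof* If $C(x)$ is not closed, then $n=2$ and $C(x)$ has a rational interior point $q$. In that case $\langle q,d\rangle<0$ for every nonzero $d\in T(x;S)$, so $x$ is a strict local maximizer of $\langle q,\cdot\rangle$ on $S$. There are only countably many such points $x$. For each of them, the vectors satisfying (6) but not (7) lie in the boundary of a convex set. □

By a *modulus* we mean a continuous, increasing, concave function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. A constraint system is *of class $C^{1,\omega}$* if the sets $V_j$ are compact, the maps $g_j$ and $\nabla_xg_j$ are jointly continuous, and on each bounded set
$$\|\nabla_xg_j(x,v)-\nabla_xg_j(y,v)\|\le\text{const}\cdot\omega(\|x-y\|)\quad\text{uniformly in }v.$$

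**Theorem 4** *Let $n\ge3$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a system of class $C^{1,\omega}$ with convex uncertainty sets and a nonempty open set $O\subseteq\mathbb R^n$ such that, with $f=0$:*

(i) *(ZCQ), and hence (ACQ), holds at every feasible point.*

(ii) *For every $c\in O$, problem $(RP_c)$ has a global minimizer at which (7) fails. For almost every $c\in O$ it is the only global minimizer.*

*Proof* It suffices to treat $n=3$, since further variables can be fixed by the constraints $\pm x_i\le0$.

*Step 1: a convex function with subgradients on a curve.* Put $\theta_0=\delta_0=1$. For $k\ge1$ choose $h_k\in(0,1]$ so small that the numbers
$$\theta_k:=kh_k,\qquad\delta_k:=h_k\delta_{k-1}/16$$
satisfy $\theta_k\le\theta_{k-1}/2$ and $\theta_k\le\omega(\delta_k/2)$. This is possible because $\omega(t)/t\to\infty$.

For $p\in P:=[0,1]^2$, let $m_k(p):=\lfloor(p_1+\theta_kp_2)/h_k\rfloor$ and
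$$w(p):=\sum_{k\ge1}\delta_k\int_0^{p_1+\theta_kp_2}\lfloor s/h_k\rfloor\,ds,\qquad y(p):=\sum_{k\ge1}\delta_km_k(p)\,(1,\theta_k).$$
Since $0\le\delta_km_k(p)\le\delta_{k-1}/8$, both series converge uniformly, and $w$ is continuous and convex. We claim that
$$w(p')>w(p)+\langle y(p),p'-p\rangle\qquad(p,p'\in P,\ p'\ne p).\tag{11}$$
Write $\Delta$ for the difference between the values at $p'$ and at $p$. The $k$-th terms of the two series satisfy the weak form of (11), and the inequality is strict if $|\Delta p_1+\theta_k\Delta p_2|>h_k$. If this happened for no $k$, then letting $k\to\infty$ would give $\Delta p_1=0$. We would then have $k|\Delta p_2|\le1$ for all $k$, so $p'=p$. This proves (11).

Suppose that $y(p')\neq y(p)$. Let $k$ be the first index with $\Delta m_k\ne0$, and put $\mu:=\delta_k|\Delta m_k|\ge\delta_k$. Since $\sum_{l>k}\delta_l|\Delta m_l|\le\delta_k/4$, we have
$$|\Delta y_1|\ge\tfrac34\mu,\qquad|\Delta y_2|\le\tfrac54\theta_k\mu\le2|\Delta y_1|\,\omega(|\Delta y_1|).$$
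Thus $y(P)$ is the graph of a function $\gamma$ on a subset of $\mathbb R$, and
$$|\gamma(s)-\gamma(s')|\le2|s-s'|\,\omega(|s-s'|).$$
This is Whitney's $C^{1,\omega}$ condition for the jet $(\gamma,0)$. By the Whitney–Glaeser theorem [10,25], $\gamma$ extends to a $C^1$ function on $\mathbb R$ whose derivative has a constant multiple of $\omega$ as a modulus of continuity.

*Step 2: the constraints.* Put
$$a_p(x):=p_1x_1+p_2x_2-w(p)-x_3,\qquad b(x):=x_2-\gamma(x_1),$$
and impose, for all $p\in P$ and $s\in[0,1]$,
$$g_1:=b\le0,\qquad g_2:=-b\,a_p\le0,\qquad g_3:=s\,a_p+s^2b\le0.$$
This system is of class $C^{1,\omega}$. Considering the cases $b<0$ and $b=0$ separately gives
$$S=\{x\mid b(x)\le0,\ a_p(x)\le0\ \ \forall p\in P\}.$$

Let $x\in S$ and $d\in G'(x)$. If $b(x)=0$, then $\langle\nabla b(x),d\rangle\le0$. If $a_p(x)=0$, then $\langle\nabla a_p,d\rangle\le0$. The latter follows from $g_2$ when $b(x)<0$, and from $g_3$ with $s\downarrow0$ when $b(x)=0$.

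The vector $e:=(0,-1,1)$ satisfies $\langle\nabla b(x),e\rangle=-1$ and $\langle\nabla a_p,e\rangle\le-1$. For $\tau>0$, whichever of $b$ and $\max_pa_p$ vanishes at $x$ therefore has a negative derivative in the direction $d+\tau e$. So this direction is feasible, and (i) follows.

*Step 3: absence of multipliers.* Let
$$O:=\{t(p_1,p_2,-1)\mid t>0,\ p\in\operatorname{int}P\}.$$
Fix $c=t\nabla a_p\in O$ and put $\bar x:=(y(p),\langle p,y(p)\rangle-w(p))$. Then $b(\bar x)=a_p(\bar x)=0$, and (11) gives $a_{p'}(\bar x)<0$ for $p'\ne p$. Hence $\bar x\in S$. Since $a_p\le0$ on $S$, the point $\bar x$ minimizes $-\langle c,\cdot\rangle$ over $S$.

The active gradients at $\bar x$ are nonnegative multiples of $\nabla b(\bar x)$ and the vectors $s\nabla a_p+s^2\nabla b(\bar x)$. The vectors $\nabla a_p$ and $\nabla b(\bar x)$ are linearly independent. An element of $C(\bar x)$ with a positive coefficient of $\nabla a_p$ must therefore have a positive coefficient of $\nabla b(\bar x)$. Thus $c\notin C(\bar x)$.

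Finally, any global minimizer $x$ satisfies $a_p(x)=0\ge a_{p'}(x)$ for all $p'\in P$, so $(x_1,x_2)\in\partial w(p)$. It follows that $x=\bar x$ whenever $w$ is differentiable at $p$, which is the case for almost every $p$. □

**Corollary 2** *Fix $n$ and a modulus $\omega$. The following statements are equivalent.*

(i) *For every system of class $C^{1,\omega}$ in $\mathbb R^n$, every $f$ as in $(H_2)$ and almost every $c$, each local minimizer of $(RP_c)$ satisfying (ACQ) satisfies (7).*

(ii) *Either $n\le2$, or $\omega(t)=O(t)$ as $t\downarrow0$.*

*Proof* By concavity, $\omega(t)/t$ is either bounded or tends to infinity as $t\downarrow0$. In the first case $(H_3)$ holds. Now apply Theorem 3, Proposition 3 and Theorem 4. □

The last example of this section shows that property (P) of the objective cannot be dropped when stationary points are considered in place of minimizers.

**Example 2** Take the constraints of Example 1 with $\theta=0$. Let $(\alpha,\beta):\mathbb R\to\mathbb R^2$ be a continuous surjection, and consider the $C^1$ function
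$$f(x):=\int_{x_3}^{x_3+x_2}\alpha(s)\,ds+\int_0^{x_3}\beta(s)\,ds.$$
Then $\nabla f(0,0,t)=(0,\alpha(t),\beta(t))$. Given any $c$ with $c_1>0$, choose $t$ with $(\alpha(t),\beta(t))=(c_2,c_3)$. At $x=(0,0,t)$ we have
$$c-\nabla f(x)=(c_1,0,0)\in\operatorname{cl}C(x)\setminus C(x).$$
So $x$ is robust B-stationary and satisfies (ACQ), but it has no multipliers.

## 6 Application to multiobjective problems

Consider now the minimization over $S$ of the objectives $f_i-\langle c,\cdot\rangle$, $i=1,\dots,r$, where $r\ge2$ and each $f_i$ is locally Lipschitz and tangentially convex. Let $W:=\{\eta\in\mathbb R^r_+\mid\sum\eta_i=1\}$, equipped with $\mathcal H^{r-1}$.

Following [16], a point $x\in S$ is *weakly robust efficient B-stationary* if $\max_if_i'(x;d)\ge\langle c,d\rangle$ for all $d\in T(x;S)$. Apply Proposition 2 to $\max_i(f_i-f_i(x))$. Under (ACQ), this property is then equivalent to the existence of $\eta\in W$ with
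$$c\in\sum_{i=1}^r\eta_i\partial_Tf_i(x)+\operatorname{cl}C(x).\tag{12}$$

**Theorem 5** *Let the constraints satisfy $(H_1)$–$(H_3)$, and let each $f_i$ be locally Lipschitz and tangentially convex with property (P). For almost every $c$, there is a null set $W_c\subseteq W$ such that, for all $\eta\in W\setminus W_c$ and all $x\in S$, condition (12) implies*
$$c\in\sum_{i=1}^r\eta_i\partial_Tf_i(x)+\operatorname{ri}C(x).$$

*Proof* For $s\in\mathbb R^{r-1}$ put $s_r:=0$ and $\tilde f(x,s):=\max_i\{f_i(x)+s_i\}$. This function is locally Lipschitz and tangentially convex, and it has property (P). Regarded as constraints on $(x,s)$, the functions $g_j$ generate the cone $C(x)\times\{0\}$.

Given $x$, choose $s_i:=f_r(x)-f_i(x)$. All terms of the maximum are then active, so
$$\partial_T\tilde f(x,s)=\Big\{\Big(\sum_i\eta_i\xi_i,\ \eta_1,\dots,\eta_{r-1}\Big)\ \Big|\ \eta\in W,\ \xi_i\in\partial_Tf_i(x)\Big\}.$$
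Thus (12) is condition (6) for $\tilde f$ at $(x,s)$, with the vector $(c,\eta_1,\dots,\eta_{r-1})$ in place of $c$. Theorem 2(ii) gives the implication outside a null set of these vectors, and Fubini's theorem completes the proof. □

Some exceptional weights must be allowed.

**Example 3** Take the constraints of Example 1 with $\theta=0$, and let
$$f_1(x):=-x_1-x_2+\tfrac12(x_3-1)^2,\qquad f_2(x):=-x_1+x_2+\tfrac12(x_3+1)^2.$$
For $\|c\|<1$, choose $\eta\in W$ with $\eta_2-\eta_1=c_2$. The point $x=(0,0,c_3-c_2)$ minimizes $\sum\eta_if_i-\langle c,\cdot\rangle$ over $S$, so it is weakly efficient.

The third coordinate of (12) shows that no other weight is possible at $x$. For this weight,
$$c-\sum_i\eta_i\nabla f_i(x)=(1+c_1,0,0)\notin C(x).$$
Hence for every $c$ in the open unit ball, there is a weakly efficient point that satisfies (ACQ) and has no exact multipliers.

## 7 Conclusion

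For Borel, locally Lipschitz, tangentially convex data whose constraints have property (P), the Abadie qualification yields exact multipliers at local minimizers for almost every linear perturbation of the objective. If the objective also has property (P), the same is true at stationary points. In this generic sense, the closedness conditions familiar from semi-infinite programming [11,17,24] are not needed for the multiplier rule. The exceptional set can have full Hausdorff dimension even for $C^\infty$ data, and for $n\ge3$ it can contain an open set under any concave gradient modulus worse than Lipschitz. Theorem 1, on which the positive results rest, applies to every l.s.c. function on $\mathbb R^n$ and to every universally measurable family of exceptions that is null in each affine hull.
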